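\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}_\infty}
\newcommand{\Pot}{\mathcal{P}}
\newcommand{\Tcon}{T_{\textup{con}}}
\newcommand{\aLow}{a_{\min}}
\newcommand{\aUp}{a_{\max}}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Continuous-time quantized consensus: a conductance criterion for the convergence of Krasovskii solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns agents which evolve in continuous time and exchange quantized states over a time-varying directed network. Frasca stated that all Krasovskii solutions reach quantized consensus in finite time if the graph of persistent interactions has a globally reachable node. That condition is not sufficient, and we replace it by the divergence of the time integrals of certain effective conductances. For locally integrable weights, the new condition is always necessary. It is necessary and sufficient on a class of networks containing all bidirectional networks, all cut-balanced networks and all fixed directed topologies, and on every network if the quantizer has a single threshold. On arbitrary networks it yields a convergent solution from every initial state, while no condition of this integral type can characterize the convergence of all solutions.

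We also consider uniform quantizers, with nonzero weights in a fixed positive interval and a fixed nonempty set of globally reachable nodes. For initial ranges of at least one quantization step, we determine the worst-case convergence time within a factor $16$. It is logarithmic in the precision and factorial in the network size.
\end{abstract}

\section{Introduction}

In linear consensus systems, information can cross a path whose links are never active together. For this reason, convergence follows from the connectivity of a graph aggregated over time, either over windows of bounded length~\cite{Moreau} or, under a cut-balance assumption, over the whole time axis~\cite{HT}. It is natural to ask what becomes of this principle when the agents only transmit quantized states.

Ceragioli, De Persis and Frasca~\cite{CDF} studied the resulting discontinuous system on fixed balanced graphs, using Krasovskii solutions. Frasca~\cite[Theorem~1]{Frasca} then considered switching directed graphs with weights in $\{0\}\cup[\aLow,\aUp]$. He stated that every solution reaches quantized consensus in finite time if the arcs which are active for an infinite time form a graph with a globally reachable node. He also asked about necessary conditions, about removing the bound $\aLow$, and about cut-balanced networks. Later, Wei, Yi, Sandberg and Johansson~\cite{Wei17,Wei19} proved asymptotic convergence for general monotone maps on a fixed graph with a globally reachable node. Liu, Lu and Chen~\cite{LLC} treated discontinuous maps on fixed graphs and on random graphs which are scrambling infinitely often, but their maps are strictly increasing, which excludes quantizers. We know of no earlier necessary and sufficient condition for quantizers on switching networks.

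In fact, the statement in~\cite{Frasca} fails for switching networks, already with three agents and undirected links (Example~\ref{ex:three}).\footnote{As far as we recall, the journal paper~\cite{Wei19} already notes that switching can defeat the fixed-graph result. We claim no priority for this elementary example.} An agent sitting on a discontinuity of the quantizer can agree with each of its neighbors in turn without moving. A correct condition must therefore take into account which links are active \emph{simultaneously}.

\subsection*{Statement of contributions}
We keep the dynamics, the quantizers and the notion of consensus of~\cite{Frasca}, and allow arbitrary nonnegative, locally integrable weights.
\begin{enumerate}
\item Our main result, Theorem~\ref{th:main}, gives a conductance condition which is necessary for all solutions to reach consensus in finite time. It is also sufficient if the quantizer has one threshold, or if the network belongs to a class that we call \emph{ranked}, which includes bidirectional networks, cut-balanced networks and fixed topologies. On arbitrary networks, the condition holds exactly when every solution that fails to reach consensus has its minimum or maximum eventually stuck on a threshold. Example~\ref{ex:paths} shows that this exception does occur.
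\item On cut-balanced networks every solution has a limit, and for periodic weights we find the exact set of limits (Theorem~\ref{th:cut}).
\item For uniform quantizers, weights in $\{0\}\cup[\aLow,\aUp]$ and a fixed nonempty set of globally reachable nodes, Theorem~\ref{th:time} bounds the convergence time by a logarithmic function of the inverse quantization step. The bound in~\cite[Proposition~4]{Frasca} is linear. Ours is optimal within a factor $16$ whenever the initial range is at least one step.
\end{enumerate}
No result of~\cite{Frasca} is used, but we borrow from it the idea of following the agents in the lowest quantization cell, while exploiting that agents on a threshold have zero velocity. Weighted sums of ordered states come from Hendrickx and Tsitsiklis~\cite{HT}. Electrical networks~\cite{DS} have been applied to quantized gossip, a different model, for instance in~\cite{EB}.

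\section{Mathematical tools: ODEs, graphs and conductances}

A Krasovskii solution of $\dot x=f(t,x)$ is a locally absolutely continuous function such that, for almost every $t$,
$$\dot x(t)\in\K f(t,x(t)),\qquad \K f(t,x)=\bigcap_{\delta>0}\overline{\textup{co}}\,\{f(t,x'):\|x'-x\|<\delta\}.$$
We need two standard facts. First, consider an inclusion whose right-hand side has nonempty compact convex values, is measurable in $t$ and upper semicontinuous in $x$, and has a locally integrable bound on each bounded set of states. It has local solutions, which can be continued as long as they stay bounded~\cite[\S7]{Filippov}. Second, two absolutely continuous functions have equal derivatives almost everywhere on the set where they coincide.

Let $I$ be a set of $N\ge2$ nodes. A nonnegative matrix $A=(a_{ij})$ with zero diagonal defines a graph, in which $(i,j)$ is an arc if $a_{ij}>0$. It also defines a Laplacian $L$ by $(Lh)_i=\sum_ja_{ij}(h_i-h_j)$. Reachability refers to directed paths, and each node is reachable from itself. A node is \emph{globally reachable} if it is reachable from all nodes. A set of nodes is \emph{closed} if no arc leaves it. A \emph{sink component} is a closed strongly connected component, and every nonempty closed set contains one.

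For disjoint nonempty $U,W\subset I$, let $\Pot_{UW}(A)$ be the set of $h\in[0,1]^I$ such that
$$h=0\text{ on }U,\qquad h=1\text{ on }W,\qquad Lh=0\text{ outside }U\cup W.$$
We define the \emph{conductance} between $U$ and $W$ as
$$\kappa_{UW}(A)=\min_{h\in\Pot_{UW}(A)}\|Lh\|_1 .$$
This is the value of a linear program. For symmetric $A$ it is twice the usual effective conductance.

\begin{lemma}[Conductance]\label{lem:kappa}
The set $\Pot_{UW}(A)$ is nonempty, and the following hold.
\begin{enumerate}
\item Suppose that $0\le v\le u\le1$, that $u=0$ on $U$ and $v=1$ on $W$, and that $Lv\le0\le Lu$ outside $U\cup W$. Then
$$\kappa_{UW}(A)\le\sum_{i\in U}|(Lu)_i|+\sum_{i\in W}|(Lv)_i|.$$
\item The function $\kappa_{UW}$ is lower semicontinuous and at most $\sum_{i,j}a_{ij}$. A minimizer can be chosen as a Borel function of $A$.
\item $\kappa_{UW}(A)>0$ if and only if some node is reachable both from a node of $U$ and from a node of $W$.
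\end{enumerate}
\end{lemma}
\begin{proof}
(i) We use Perron's method. Let $\Phi$ replace $h_i$ by $\sum_ja_{ij}h_j/\sum_ja_{ij}$ at each $i\notin U\cup W$ having an outgoing arc, and leave the other entries unchanged. This map is continuous and order preserving, and $v\le\Phi v\le\Phi u\le u$. Hence $\Phi^nu$ decreases to a fixed point $h$ with $v\le h\le u$, and $h\in\Pot_{UW}(A)$. For $i\in U$ we have $|(Lh)_i|=\sum_ja_{ij}h_j\le|(Lu)_i|$. For $i\in W$ we have $|(Lh)_i|=\sum_ja_{ij}(1-h_j)\le|(Lv)_i|$. This proves (i). Taking for $v$ and $u$ the indicators of $W$ and $I\setminus U$ proves nonemptiness.

(ii) If $A_n\to A$, every limit point of corresponding minimizers lies in $\Pot_{UW}(A)$, which gives semicontinuity. The upper bound follows from $|h_i-h_j|\le1$. The lexicographically least minimizer is a semialgebraic function of $A$ by the Tarski--Seidenberg theorem, hence Borel.

(iii) If $Lh=0$ for some $h\in\Pot_{UW}(A)$, then $\{h=0\}$ and $\{h=1\}$ are disjoint closed sets containing $U$ and $W$. Conversely, suppose that the sets $U'$ and $W'$ of nodes reachable from $U$ and $W$ are disjoint. As they are closed, any $h\in\Pot_{U'W'}(A)$ satisfies $Lh=0$, and thus belongs to $\Pot_{UW}(A)$.
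\end{proof}

\section{Problem statement and main result}

A \emph{network} is a matrix $A(t)=(a_{ij}(t))$, $t\ge0$, as above, with locally integrable entries. Its graph is $\G(t)$ and its Laplacian is $L(t)$. The graph $\G_\infty$ has the arcs $(i,j)$ with $\int_0^\infty a_{ij}=\infty$.

A \emph{quantizer} is a nonconstant, nondecreasing map $q:\real\to\real$ whose range has no limit point. We call its discontinuity points \emph{thresholds}. A bounded interval contains finitely many thresholds, $q$ is constant on any interval which contains none, and $\K q(\xi)=[q(\xi^-),q(\xi^+)]$. The dynamics is
\begin{equation}\label{eq:dyn}
\dot x_i=\sum_{j\in I}a_{ij}(t)\big(q(x_j)-q(x_i)\big),\qquad i\in I.
\end{equation}
By a \emph{solution} we mean a Krasovskii solution on some interval $[t_0,\infty)$, $t_0\ge0$. Equivalently, for almost every $t$ there is a vector $z(t)$ such that
\begin{equation}\label{eq:z}
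\dot x=-L(t)z,\qquad z_i\in\K q(x_i)\quad\text{for all }i.
\end{equation}
For any numbering of the agents and any real $c_1,\dots,c_N$, expanding $z_l-z_k$ into consecutive differences gives
\begin{equation}\label{eq:cuts}
\sum_kc_k\dot x_k=\sum_{m=1}^{N-1}(z_{m+1}-z_m)\sum_{k\le m<l}(c_ka_{kl}-c_la_{lk}).
\end{equation}
We write $y_1(t)\le\dots\le y_N(t)$ for the states in increasing order. The last assertion of the next lemma is known for fixed graphs~\cite{LLC,Wei17}.

\begin{lemma}[Ordered states]\label{lem:order}
Along a solution, for almost every $t$:
\begin{enumerate}
\item $\dot x_i=0$ whenever $x_i$ is a threshold;
\item the agents can be numbered so that $x_k=y_k$ and $\dot x_k=\dot y_k$ for all $k$, and $z_1\le\dots\le z_N$.
\end{enumerate}
Moreover, $y_1$ is nondecreasing and $y_N$ is nonincreasing.
\end{lemma}
\begin{proof}
Each $y_k$ is a Lipschitz function of $x$, hence locally absolutely continuous. The fact about coinciding functions gives (i), since there are countably many thresholds. It also shows that $x_i=y_k$ implies $\dot x_i=\dot y_k$ almost everywhere. Now sort the pairs $(x_i,z_i)$ lexicographically. Since $x_i<x_j$ implies $z_i\le z_j$, we get (ii). In this numbering, \eqref{eq:z} gives $\dot y_1\ge0\ge\dot y_N$.
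\end{proof}

The proof applies to local solutions too, so solutions exist from every initial condition. We say that $x(t)$ is a \emph{quantized consensus} if $(y_1(t),y_N(t))$ contains no threshold, and denote the first such time by $\Tcon\le\infty$. By Lemma~\ref{lem:order}, $\Tcon<\infty$ if and only if some value $s^*$ of $q$ belongs to $\K q(x_i(t))$ for all $i$ and all large $t$. This is the conclusion of~\cite[Theorem~1]{Frasca}.

A solution is \emph{pinned} if $y_1$ or $y_N$ is eventually constant and equal to a threshold. A network is \emph{ranked} if there is a time-independent map $\ell:I\to\mathbb Z$ such that, for almost every $t$, each arc $(i,j)$ of $\G(t)$ satisfies $\ell(j)\le\ell(i)$, with strict inequality if the arc enters a sink component of $\G(t)$ from outside. The following networks are ranked.
\begin{itemize}
\item Networks in which every arc of $\G(t)$ lies on a cycle of $\G(t)$, with $\ell$ constant. These include bidirectional, weight-balanced and cut-balanced networks.
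\item Networks in which the union of the sink components does not depend on time, with $\ell=0$ on this set and $\ell=1$ elsewhere. These include all fixed topologies with time-varying weights.
\item Cascades of groups, with bidirectional switching links inside each group and arbitrary switching arcs toward earlier groups. Here $\ell$ is the index of the group.
\end{itemize}

\begin{theorem}[Conductance criterion]\label{th:main}
Given a network and a quantizer, consider the following statements.
\begin{enumerate}
\item For all disjoint nonempty $U,W\subset I$,
\begin{equation}\label{eq:C}
\int_0^\infty\kappa_{UW}(A(t))\,dt=\infty.
\end{equation}
\item Every solution reaches quantized consensus in finite time.
\item Every solution which is not pinned reaches quantized consensus in finite time.
\end{enumerate}
If the network is ranked, or if $q$ has a single threshold, the three statements are equivalent. In all cases $\textup{(ii)}\Rightarrow\textup{(i)}\Leftrightarrow\textup{(iii)}$, and \textup{(i)} implies that from every initial condition at least one solution reaches quantized consensus in finite time.
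\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). The converse holds if $q$ has a single threshold, because a pinned solution then reaches quantized consensus.

\smallskip\noindent\emph{Step 1: \textup{(iii)} implies \textup{(i)}.}
Suppose that the integral in~\eqref{eq:C} is finite for some $U,W$. Pick a threshold $\theta$, with jump $\delta=q(\theta^+)-q(\theta^-)$, and $\varepsilon>0$ such that $[\theta-2\varepsilon,\theta+2\varepsilon]$ contains no other threshold. Choose $t_0$ with $\delta\int_{t_0}^\infty\kappa_{UW}(A(t))\,dt<\varepsilon$. Let $h(t)$ be a measurable minimizer for $\kappa_{UW}(A(t))$, and set
$$z_i(t)=q(\theta^-)+\delta h_i(t),\qquad x(t)=x(t_0)-\int_{t_0}^tL(\tau)z(\tau)\,d\tau,$$
where $x(t_0)$ equals $\theta-2\varepsilon$ on $U$, $\theta+2\varepsilon$ on $W$, and $\theta$ elsewhere. Agents outside $U\cup W$ stay at $\theta$. Agents in $U$ move up and agents in $W$ move down, each by less than $\varepsilon$. Thus~\eqref{eq:z} holds, and $x$ is a solution which is not pinned and never reaches quantized consensus.

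\smallskip\noindent\emph{Step 2: a solution without consensus.}
In Steps 2--5, let $x$ be a solution with $\Tcon=\infty$, and assume that either (A) $x$ is not pinned, or (B) the network is ranked. We show that (i) fails, which proves the remaining implications.

The sets of thresholds in $(y_1(t),y_N(t))$ are finite, nonempty and nested. Hence there is a threshold $\theta$ with $y_1(t)<\theta<y_N(t)$ for all $t$.

In case (A), put $J=I$. As $y_1$ is monotone and bounded and $x$ is not pinned, $y_1(t)$ is not a threshold for large $t$.

In case (B), each nonempty set $\{\ell\le p\}$ is closed at almost all times. Its agents solve a system of the form~\eqref{eq:dyn}, so their minimum is nondecreasing. Let $p$ be the least rank for which this minimum stays strictly below $\theta$ forever, and put $J=\{\ell\le p\}$. For large $t$, all agents of rank less than $p$ satisfy $x_i(t)\ge\theta$.

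In both cases, let $\underline x(t)=\min_{i\in J}x_i(t)$, and let $\eta\le\theta$ be the least threshold such that $\underline x(t)<\eta$ for all $t$. Write $s=q(\eta^-)$ and $s'=q(\eta^+)$. For large $t$ the interval $(\underline x(t),\eta)$ contains no threshold, so $q=s$ on it.

\smallskip\noindent\emph{Step 3: values below $s$ have no effect.}
Let $\tilde z_i=\max\{z_i,s\}$. We claim that, for almost every large $t$,
\begin{equation}\label{eq:trunc}
\dot x_i=\sum_{j\in J}a_{ij}(\tilde z_j-\tilde z_i)\qquad\text{for all }i\in J.
\end{equation}
Let $B=\{k\in J:z_k<s\}$. If $k\in B$, then $x_k=\underline x(t)$ and this point is a threshold, so $\dot x_k=0$. In case (A) the set $B$ is therefore empty, and the claim holds.

In case (B), the claim is clear for an agent which cannot reach $B$. Suppose that $i\in J$ can, and let $Z\subset B$ be the set of minimizers of $z$ among the nodes reachable from $i$. For $k\in Z$, the sum $\sum_ja_{kj}(z_j-z_k)=\dot x_k=0$ has nonnegative terms. Hence $Z$ is closed and contains a sink component $Z_0$. The members of $Z_0$ lie below $\theta$, so they have rank $p$. If $i\notin Z_0$, a path from $i$ to $Z_0$ would use an arc entering $Z_0$, giving $\ell(i)>p$, which is impossible. Thus $i\in Z_0$. Since $z$ is constant on the closed set $Z_0$, both sides of~\eqref{eq:trunc} vanish.

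\smallskip\noindent\emph{Step 4: a potential with integrable flux.}
If $i\in J$ and $x_i<\eta$, then $\tilde z_i=s$, and~\eqref{eq:trunc} gives $\dot x_i\ge0$. Hence $\max\{\eta-x_i,0\}$ is eventually nonincreasing for each $i\in J$. The nonempty set $\{i\in J:x_i(t)<\eta\}$ can then only shrink, so it equals a fixed nonempty set $U$ for large $t$. For $i\in U$ the function $x_i$ is bounded and eventually nondecreasing, so $\dot x_i$ is integrable.

For a threshold $\xi$, let $\phi_\xi$ be the continuous function which is $0$ up to $q(\xi^-)$, is $1$ from $q(\xi^+)$ on, and is affine in between. As $\eta\le\theta$, we have $\phi_\eta\ge\phi_\theta$. Define $u_i=\phi_\eta(z_i)$ for $i\in J$, and $u_i=1$ otherwise. Then
\begin{equation}\label{eq:u1}
u=0\text{ on }U,\qquad \phi_\theta(z_i)\le u_i\le1\quad\text{for all }i.
\end{equation}
For $j\in J$ we have $u_j\le(\tilde z_j-s)/(s'-s)$, with equality if $u_j<1$. Since $J$ is closed, \eqref{eq:trunc} yields
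$$-(Lu)_i\le\frac{\dot x_i}{s'-s}\qquad\text{whenever }u_i<1.$$
If $u_i<1$ and $i\notin U$, then $x_i\ge\eta$ and $z_i<s'$. This forces $x_i=\eta$, so $\dot x_i=0$. If $u_i=1$ then $(Lu)_i\ge0$, and if $u_i=0$ then $(Lu)_i\le0$, because $u\in[0,1]^I$. Therefore, for almost every large $t$,
\begin{equation}\label{eq:u2}
Lu\ge0\text{ outside }U,\qquad\sum_{i\in U}|(Lu)_i|\le f(t):=\frac1{s'-s}\sum_{i\in U}\dot x_i(t),
\end{equation}
and $f$ is integrable.

\smallskip\noindent\emph{Step 5: comparison with the conductance.}
Apply the same construction to the solution $-x$ of the system with quantizer $\xi\mapsto-q(-\xi)$, using the threshold $-\theta$ and the vector $-z$. It gives a nonempty set $W$ of agents eventually above $\theta$, a vector $\hat u(t)$ and an integrable function $g$. In terms of $v=1-\hat u$, relations \eqref{eq:u1} and~\eqref{eq:u2} read
$$v=1\text{ on }W,\quad 0\le v_i\le\phi_\theta(z_i),\quad Lv\le0\text{ outside }W,\quad\sum_{i\in W}|(Lv)_i|\le g(t).$$
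In particular, $v\le u$ and $U\cap W=\emptyset$. Lemma~\ref{lem:kappa}(i) gives $\kappa_{UW}(A(t))\le f(t)+g(t)$ for almost every large $t$. The left-hand side is also locally integrable, so~\eqref{eq:C} fails.

\smallskip\noindent\emph{Step 6: existence of a convergent solution.}
Assume (i), and let $[\alpha,\beta]=[y_1(t_0),y_N(t_0)]$. We use induction on the number $n$ of thresholds in $(\alpha,\beta)$, the case $n=0$ being trivial. For $n\ge1$, the quantizer
$$\tilde q=\min\big\{\max\{q,q(\alpha^+)\},\,q(\beta^-)\big\}$$
has exactly these $n$ thresholds, and $\K\tilde q\subset\K q$ on $[\alpha,\beta]$. A solution for $\tilde q$ with the given initial condition stays in $[\alpha,\beta]^I$, so it is a solution for $q$. By (iii) applied to $\tilde q$, it reaches quantized consensus or is pinned at one of the $n$ thresholds. In either case, at some finite time $(y_1,y_N)$ contains fewer than $n$ thresholds. We continue from there by the induction hypothesis.
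\end{proof}

Note that condition (i) does not involve the quantizer. If $q$ grows at most linearly, the solution of Step~1 can be continued backward to time $0$, by the existence theorem and Gronwall's inequality. For such quantizers, the theorem remains true when only solutions starting at time $0$ are considered.

For the weights of~\cite{Frasca}, the criterion is purely graph-theoretic.

\begin{corollary}[Weights bounded above and below]\label{cor:graph}
Let $a_{ij}(t)\in\{0\}\cup[\aLow,\aUp]$, with $\aLow>0$. Then condition \textup{(i)} of Theorem~\ref{th:main} holds if and only if, for all agents $i\ne j$, the set
$$\{t\ge0:\text{some node is reachable from both $i$ and $j$ in }\G(t)\}$$
has infinite measure.
\end{corollary}
\begin{proof}
The admissible matrices with a given graph form a compact set. By Lemma~\ref{lem:kappa}(ii)--(iii), on this set $\kappa_{UW}$ either vanishes or lies between two positive constants. As there are finitely many graphs, \eqref{eq:C} says that $U$ and $W$ reach a common node during a set of times of infinite measure. This holds for all $U,W$ exactly when it holds for singletons.
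\end{proof}

Thus, on bidirectional networks with such weights, all solutions reach consensus if and only if every two agents spend an infinite time in the same connected component. In the next two examples, $q$ rounds to the nearest integer and all nonzero weights equal $1$.

\begin{example}[Connectivity of $\G_\infty$ is not sufficient]\label{ex:three}
Let $N=3$, and activate the undirected edges $\{1,2\}$ and $\{2,3\}$ alternately for one time unit each. The constant $x=(0,\frac12,1)$ is a solution, with $z=(0,0,1)$ in the first phase and $z=(0,1,1)$ in the second. It is not a quantized consensus, although $\G_\infty$ is strongly connected. This contradicts~\cite[Theorem~1]{Frasca}, whose proof takes a path of $\G_\infty$ to be present in $\G(t)$ for an infinite time. It also refutes the extension to windows of bounded length conjectured in~\cite[Section~5]{Frasca}. If we add a third phase with the single edge $\{1,3\}$, all solutions reach consensus by Theorem~\ref{th:main} and Corollary~\ref{cor:graph}, even though $\G(t)$ is never connected.\qed
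\end{example}

\begin{example}[Pinned solutions on an unranked network]\label{ex:paths}
Let $N=4$, and let $\G(t)$ alternate between the paths $1\to2\to3\to4$ and $4\to3\to2\to1$, in phases of length $\frac12$. There is always a globally reachable node, so condition (i) holds. Consider
$$x(t)=\left(-\tfrac12,\ \sigma(t),\ 1+\sigma(t),\ \tfrac32\right),$$
where $\sigma$ rises at unit speed from $-\frac14$ to $\frac14$ in the first phase and returns in the second. Then~\eqref{eq:z} holds with $z=(0,0,1,2)$ and $z=(-1,0,1,1)$, respectively. This pinned solution never reaches consensus.

If the phases have lengths $1,1,2,2,3,3,\dots$ instead, every solution reaches consensus, by Theorem~\ref{th:time} below applied to a long enough phase. For any function $\psi\ge0$, the integral $\int_0^\infty\psi(A(t))\,dt$ diverges for both networks or for neither. Hence no condition on the divergence of such integrals characterizes statement (ii) on all networks.\qed
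\end{example}

We next describe what happens on cut-balanced networks, whether or not~\eqref{eq:C} holds. For $S\subset I$, put
$$a(S)=\sum_{i\in S,\,j\notin S}a_{ij}(t),\qquad b(S)=a(S)+a(I\setminus S).$$
The network is \emph{cut-balanced}~\cite{HT} if there is $\gamma\ge1$ such that $a(I\setminus S)\le\gamma\,a(S)$ for all $S$ and almost all $t$. For $i\neq j$, let $\mu_{ij}(t)=\min\{b(S):i\in S,\ j\notin S\}$. Let $\HH$ be the undirected graph whose edges are the pairs with $\int_0^\infty\mu_{ij}=\infty$. Since $\mu_{ij}\ge a_{ij}$, each arc of $\G_\infty$ gives an edge of $\HH$.

\begin{theorem}[Cut-balanced networks]\label{th:cut}
On a cut-balanced network, every solution converges to a point of
$$X=\{x\in\real^I:\K q(x_i)\cap\K q(x_j)\ne\emptyset\text{ for every edge $\{i,j\}$ of }\HH\}.$$
If moreover $A(t)$ is periodic, every point of $X$ is a constant solution.
\end{theorem}
\begin{proof}
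Use the numbering of Lemma~\ref{lem:order}, with $c_k=(2\gamma)^{-k}$ and $S_m=\{1,\dots,m\}$. The inner sum in~\eqref{eq:cuts} is at least
$$c_ma(S_m)-c_{m+1}a(I\setminus S_m)\ge\tfrac12c_ma(S_m)\ge\varepsilon\,b(S_m),\qquad\varepsilon=\frac{c_N}{2(1+\gamma)}.$$
Hence
$$\frac1\varepsilon\frac d{dt}\sum_kc_ky_k\ge\sum_m(z_{m+1}-z_m)\,b(S_m)=\sum_{k,l}a_{kl}|z_k-z_l|.$$
The left-hand side is integrable, being the nonnegative derivative of a bounded function. The last sum is at least $\|\dot x\|_1$, so $x(t)$ has a limit $x^*$. The middle sum is at least $\mu_{ij}|z_i-z_j|$ for every pair of agents. If $\K q(x_i^*)$ and $\K q(x_j^*)$ are disjoint, then $|z_i-z_j|$ is eventually bounded away from zero, so $\mu_{ij}$ is integrable. Thus $x^*\in X$.

If $A$ is periodic, $\mu_{ij}$ vanishes almost everywhere unless $\{i,j\}$ is an edge of $\HH$. So, for almost every $t$, each weakly connected component of $\G(t)$ is a clique of $\HH$. For $x\in X$, the intervals $\K q(x_i)$ of a component meet pairwise, and therefore have a common point. Taking $z$ equal to that point on the component gives $L(t)z=0$.
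\end{proof}

\section{Uniform quantizers}

From now on $q(\xi)=\Delta\lfloor\xi/\Delta+\frac12\rfloor$, with $\Delta>0$, and solutions start at time $0$. We first determine the accuracy which the hypothesis of~\cite{Frasca} does guarantee under cut-balance, and then turn to convergence times.

\begin{corollary}[Limit disagreement]
Let the network be cut-balanced and $\HH$ be connected, as is the case if $\G_\infty$ has a globally reachable node. Then the limit of every solution satisfies
$$\max_{i,j}|x_i^*-x_j^*|\le\Delta\operatorname{diam}\HH.$$
If $A(t)$ is periodic, equality holds for some solution.
\end{corollary}
\begin{proof}
If $\K q(\xi)$ meets $\K q(\xi')$, then $|\xi-\xi'|\le\Delta$. Summing along shortest paths gives the bound. For equality, let $i$ be an endpoint of a diameter. The point with coordinates $\Delta(\operatorname{dist}(i,k)+\frac12)$, $k\in I$, lies in $X$.
\end{proof}

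Our time estimates rest on one observation. Put
$$D=y_N(0)-y_1(0),\qquad\Lambda=2+\ln\max\{1,D/\Delta\}.$$
Unless stated otherwise, agents are numbered as in Lemma~\ref{lem:order}.

\begin{lemma}[Time estimate]\label{lem:clock}
Let $M>0$, let $\lambda\ge0$ be measurable, and let $V$ be locally absolutely continuous. If $0\le V\le M(y_N-y_1)$ and $\dot V\le-\lambda(t)(z_N-z_1)$ almost everywhere, then $\int_0^{\Tcon}\lambda\le M\Lambda$.
\end{lemma}
\begin{proof}
For $t<\Tcon$ there are $n\ge1$ thresholds in $(y_1,y_N)$. Then $z_N-z_1\ge n\Delta$ and $y_N-y_1\le(n+1)\Delta$. Thus $w=V/(M\Delta)$ satisfies $M\dot w\le-\lambda\max\{1,w-1\}$, and
$$\int_0^{\Tcon}\lambda\,dt\le M\int_0^{D/\Delta}\frac{dw}{\max\{1,w-1\}}\le M\Lambda.\qedhere$$
\end{proof}

\subsection{Average consensus}

On weight-balanced networks the estimate is quadratic in $N$.

\begin{proposition}[Weight-balanced networks]
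Assume that $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i$ and almost all $t$. Let $\lambda(t)$ be the minimum of $a(S)$ over the nonempty proper subsets $S$ of $I$. Then every solution preserves the average of the states, and
$$\int_0^{\Tcon}\lambda(t)\,dt\le\frac{N^2}8\Lambda.$$
For $t\ge\Tcon$, all states are within $\Delta$ of the initial average.
\end{proposition}
\begin{proof}
The columns of $L$ sum to zero, so the average is preserved, and the last claim follows. Balance also gives $a(S)=a(I\setminus S)$. With $c_k=N+1-2k$, the inner sum in~\eqref{eq:cuts} is then at least $(c_m-c_{m+1})a(S_m)\ge2\lambda$. Hence
$$V=-\frac12\sum_kc_ky_k=\frac12\sum_mm(N-m)(y_{m+1}-y_m)$$
satisfies the assumptions of Lemma~\ref{lem:clock} with $M=N^2/8$.
\end{proof}

\subsection{Convergence time}

We now drop balance and take weights in $\{0\}\cup[\aLow,\aUp]$, with $\aLow>0$. Define
$$r=\frac{\aUp}{\aLow},\qquad R=\sum_{n=0}^{N-2}\ \prod_{m=1}^n(1+mr).$$
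Each term of the sum is at least twice the previous one, so
$$(N-2)!\,r^{N-2}\le R\le2\,(N-1)!\,r^{N-2}.$$

\begin{theorem}[Estimate of $\Tcon$]\label{th:time}
Let the weights lie in $\{0\}\cup[\aLow,\aUp]$. Assume that the set $I_0$ of globally reachable nodes of $\G(t)$ is nonempty and is the same for almost all $t$. Then every solution satisfies
$$\Tcon\le\frac{2R}{\aLow}\Lambda.$$
\end{theorem}
\begin{proof}
Rescale time so that $\aLow=1$. Define $c_N=C_N=0$ and, for $m=N-1,\dots,1$,
\begin{equation}\label{eq:c}
c_m=1+mr\,C_{m+1},\qquad C_m=c_m+C_{m+1}.
\end{equation}
Then $C_m=1+(1+mr)C_{m+1}$, so $\sum_kc_k=C_1=R$. Also $c_m\ge C_{m+1}\ge c_{m+1}$, and in particular $c_1\ge R/2$.

We claim that, if the agent in position $p$ is globally reachable, then
\begin{equation}\label{eq:key}
\sum_{k<p}c_k\dot y_k\ge z_p-z_1.
\end{equation}
Apply~\eqref{eq:cuts} with the coefficients $c_k$, $k\ge p$, replaced by zero. For $m<p$ some arc leaves $\{1,\dots,m\}$, so the inner sum is at least $c_m-mr\,C_{m+1}=1$. For $m\ge p$ it is nonnegative. This proves~\eqref{eq:key}. We use it in two special cases.

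\smallskip\noindent\emph{Case 1: $I_0=I$.}
Let $V=\sum_kc_k(y_N-y_k)$, so that $0\le V\le R(y_N-y_1)$. From $\dot y_N\le0$ and~\eqref{eq:key} with $p=N$, we get $\dot V\le-(z_N-z_1)$. Lemma~\ref{lem:clock} gives $\Tcon\le R\Lambda$.

\smallskip\noindent\emph{Case 2: an agent of $I_0$ has a constant state $\xi$.}
Let $p=p(t)$ be its position, and set
$$V^-=\sum_kc_k\max\{\xi-y_k,0\},\qquad V^+=\sum_kc_k\max\{y_{N+1-k}-\xi,0\}.$$
Almost everywhere, $y_k=\xi$ implies $\dot y_k=0$. Hence $\dot V^-=-\sum_{k<p}c_k\dot y_k\le-(z_p-z_1)$. Reversing signs and order gives $\dot V^+\le-(z_N-z_p)$. Since $V^-+V^+\le R(y_N-y_1)$, Lemma~\ref{lem:clock} again gives $\Tcon\le R\Lambda$.

\smallskip
In general, $I_0$ is closed and strongly connected at almost all times. As $R$ increases with $N$, Case~1 shows that the agents of $I_0$ reach quantized consensus among themselves by time $R\Lambda$. This is trivial if $|I_0|=1$. From then on their states lie in an interval $[s-\frac\Delta2,s+\frac\Delta2]$, with $s\in\Delta\mathbb Z$.

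We check that they no longer move. At almost every later time, if $\min_{I_0}z<s$, the minimizers sit on a threshold and have zero velocity. By~\eqref{eq:z} they form a closed set, which must be all of $I_0$. The same applies to the maximizers if $\max_{I_0}z>s$. Otherwise $z=s$ on $I_0$. In all cases $z$ is constant on $I_0$, so $\dot x=0$ there. Case~2 now applies, with an initial range of at most $D$, and adds at most $R\Lambda$.
\end{proof}

The assumption holds for every fixed topology with a globally reachable node. In that setting, the bound of~\cite[Proposition~4]{Frasca} is $\frac N{\aLow}(Nr)^N\frac Q\Delta$, where $Q$ is the initial range of the quantized states. The lower bound displayed in~\cite[Example~2]{Frasca} is of order $2^N$. Adding backward arcs to that example produces a graph which matches our estimate.

\begin{example}[Slow convergence: $\Tcon\sim R\,\Lambda/\aLow$]
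Fix the numbering $I=\{1,\dots,N\}$. Let $a_{k,k+1}=\aLow$ for $k<N$, let $a_{lk}=\aUp$ for $k<l<N$, and let all other weights vanish. Then $I_0=\{N\}$. Given $D\ge\Delta$, take any solution with $x_N(0)=0$ and $x_k(0)=-D$ for $k<N$. It satisfies $x_N=z_N=0$ and $x_k\le0$ at all times.

Rescale time so that $\aLow=1$. With the coefficients~\eqref{eq:c}, every inner sum in~\eqref{eq:cuts} equals $1$. The function $V=-\sum_kc_kx_k$ satisfies $V\ge-c_1x_1\ge-Rx_1/2$, and therefore
$$\dot V=z_1\ge x_1-\frac\Delta2\ge-\frac2R\Big(V+\frac{R\Delta}4\Big).$$
Initially $V=RD$. At time $\Tcon$ all states lie in $[-\frac\Delta2,0]$, so $V\le R\Delta/2$. Integrating and restoring the time scale,
$$\Tcon\ge\frac R{2\aLow}\ln\frac{4D/\Delta+1}3\ge\frac R{8\aLow}\Lambda.$$
The last step uses $4\ln\frac{4d+1}3\ge2+\ln d$ for $d\ge1$, which holds at $d=1$ and follows for $d>1$ by comparing derivatives. Thus Theorem~\ref{th:time} is optimal within a factor $16$, for all $N$, $\aLow$, $\aUp$ and $D\ge\Delta$.\qed
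\end{example}

\section{Summary and future work}

On ranked networks, finite-time quantized consensus of all Krasovskii solutions is equivalent to the divergence of the integrated conductances. Conductances must be computed at each instant and then integrated, since integrating the weights first loses the relevant information. On arbitrary networks, the same condition characterizes consensus of the solutions which are not pinned. Two questions remain open.
\begin{enumerate}
\item On unranked networks with several thresholds, we have not characterized when the pinned solutions also reach consensus. By Example~\ref{ex:paths}, an answer must depend on the timing of the switches.
\item For cut-balanced networks which are not periodic, Theorem~\ref{th:cut} places all limits in $X$, but does not say which points of $X$ are attained.
\end{enumerate}

\end{document}
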